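# Linear Convergence of a Diagonal Rank-μ CMA-ES with Small Learning Rates on Separable-plus-Monotone Mixed-Integer Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-integer variants of CMA-ES round some coordinates of Gaussian samples and bound their standard deviations from below. Hamano, Uchida, and Shirakawa analyzed this integer handling for (1+1) strategies started at the optimal integers, and found that the lower bound alone can cause premature convergence. We analyze a non-elitist strategy that learns one variance per coordinate by the rank-μ update, from an arbitrary initial state.

The objective is a separable, smooth, strongly convex function of $d_{\rm co}$ continuous variables plus a possibly non-separable function of $d_{\rm in}$ bounded integer variables. The latter must increase whenever one variable moves away from its optimal value. We assume a fixed population size, convex non-affine weights, small learning rates, and a minimum mutation probability at most a small constant times $1/d_{\rm in}$.

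We prove that the continuous variables converge linearly almost surely, with a rate bound independent of the condition number and of the integer part. For the largest admissible parameters, the mean reaches the optimal integers and accuracy $\epsilon$ after
$$O\big(R^4d_{\rm in}^2\log^3(2d_{\rm in})+d_{\rm co}^2(L_\delta+\log(1/\epsilon))\big)$$
evaluations in expectation. Here $R$ bounds the integer ranges and standard deviations, and $L_\delta$ is logarithmic in the problem scales and initial values. Conversely, from small initial variances, the strategy can converge prematurely if the lower bound is removed, or if the mutation probability exceeds our range by a logarithmic factor.

## 1 Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) samples a population from a Gaussian distribution and updates the distribution from the ranking of the samples [10, 15]. Its convergence in continuous domains has been studied by several methods. Drift analysis gives hitting times for the (1+1)-ES [1]. Markov chain analysis gives linear convergence of non-elitist strategies [17], including CMA-ES on ellipsoidal functions [5], and coupling extends some of these results to local minima [6]. Other work studies the natural-gradient formulation of the update [2, 11, 14].

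CMA-ES with Margin [8], LB+IC-CMA-ES [13], and CatCMA with Margin [7] carry this approach over to mixed-integer problems. They round the integer coordinates and maintain a minimum probability of mutating them. As a result, integer mutations never stop. Near the optimum, each of them outweighs all differences in the continuous variables, and the continuous variables must be optimized through this noise.

Hamano, Uchida, and Shirakawa [9] studied this effect for two (1+1) strategies on a lexicographic sphere function, starting at the optimal integers. With only a lower bound on the integer standard deviations, the (1+1)-LB-ES converges prematurely in high dimension. With an additional adaptive upper bound and a suitable target success rate, the (1+1)-LUB-ES converges linearly. They leave the optimization of the integer variables open.

Full runs have been analyzed for hybrids that use a separate bit-flip mutation. Kötzing and Sander [12] treat a bilevel algorithm and review results of Auger et al. for an integrated one. All these algorithms are elitist and use a single continuous step-size. To our knowledge, no convergence guarantee is available for a rounding-based strategy that, like those of [7, 8, 13], is non-elitist and learns its variances.

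In this study, we give such a guarantee for the diagonal rank-μ update with a lower bound. We consider objectives $\sum_if_i(x_i)+g(\boldsymbol z)$. The $f_i$ are smooth and strongly convex, with arbitrary relative scales, and $g$ is monotone toward its optimum on a finite box. We assume convex non-affine weights, polynomially small learning rates, and a minimum mutation probability $p\le c_0/d_{\rm in}$ for a small constant $c_0$. If $g$ is binary or symmetric, $p=O(1/d_{\rm in})$ with $p\le c_0$ suffices.

Theorem 2 shows almost sure linear convergence of the continuous variables from every initial state. For strictly monotone $g$, it also bounds the expected runtime of the whole optimization by a polynomial in the dimensions and the integer range. The condition number enters only through its logarithm. Thus, in this setting, the adaptive upper bound is not needed when the variances are learned.

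Theorem 1 shows that the lower bound cannot be dropped, and that the condition on $p$ cannot be relaxed by more than a logarithmic factor. Our guarantee covers more problems than that of [9], but its rate per iteration is of order $1/d_{\rm co}^2$, compared with $1/d_{\rm co}$ there.

The proof rests on two estimates. The first is a drift inequality for one continuous coordinate that holds whatever the distribution of the rest of the objective is. The second shows that the lower bound costs each integer coordinate only $O(p)$ influence on the ranking, on average over time.

## 2 Formulations

### 2.1 Notation

Let $d_{\rm co},d_{\rm in}\ge1$. Superscripts "co" and "in" denote the continuous and integer blocks of a vector. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\log^+x=\max\{0,\log x\}$.

The $i$-th integer variable ranges over a set $\mathcal Z_i$ of at least two consecutive integers, of width at most $R$. The map $\mathrm{Int}[\cdot]$ rounds each integer coordinate to the nearest element of $\mathcal Z_i$.

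When the iteration index is omitted, probabilities and expectations are conditional on the current state, and $\Delta$ denotes the change in one iteration.

### 2.2 Algorithm

Algorithm 1 is the rank-μ update [10] with a diagonal covariance matrix [15], combined with the lower bound used in [9, 13]. The learning rate $\eta_i\in(0,1/2]$ equals $\eta_{\rm co}$ for continuous coordinates and $\eta_{\rm in}$ for integer ones.

> **Algorithm 1: Diagonal rank-μ CMA-ES with a lower bound**
>
> **Input:** a mean $\boldsymbol m(0)$ and positive standard deviations $\boldsymbol\sigma(0)$ satisfying the constraints of step 4.
>
> For $t=0,1,\dots$:
> 1. Sample independent standard normal vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_\lambda$, and set $[\boldsymbol y_k]_i=m_i+\sigma_i[\boldsymbol\xi_k]_i$.
> 2. Sort them as $\boldsymbol\xi_{1:\lambda},\dots,\boldsymbol\xi_{\lambda:\lambda}$ by increasing value of $f(\boldsymbol y_k^{\rm co},\mathrm{Int}[\boldsymbol y_k^{\rm in}])$.
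> 3. With $A_i=\sum_kw_k[\boldsymbol\xi_{k:\lambda}]_i$ and $H_i=\sum_kw_k([\boldsymbol\xi_{k:\lambda}]_i^2-1)$, update
> $$(m_i,\sigma_i^2)\leftarrow\big(m_i+\eta_i\sigma_iA_i,\ \sigma_i^2(1+\eta_iH_i)\big).$$
> 4. For each integer coordinate, project $m_i$ onto the convex hull of $\mathcal Z_i$ and $\sigma_i$ onto $[\sigma_{\rm LB},R]$.

The cap $R$ is a fixed box constraint, and may be any number at least as large as the widths. It differs from the upper bound of [7, 9], which forbids any increase of $\sigma_i$ without a successful integer mutation. As in [9], we parameterize the lower bound by
$$p=2\Phi(-\theta),\qquad \theta=\frac1{2\sigma_{\rm LB}}.$$

Throughout, $\lambda\ge3$ and the weights satisfy $w_1\ge\dots\ge w_\lambda\ge0$ and $\sum_kw_k=1$. They are *convex and non-affine*: the numbers $w_k-2w_{k+1}+w_{k+2}$ are nonnegative and not all zero. Examples are $(1,\lambda)$ selection and the standard positive weights $w_k\propto\max\{0,\log\frac{\lambda+1}2-\log k\}$.

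### 2.3 Problems

We minimize
$$f(\boldsymbol x,\boldsymbol z)=\sum_{i=1}^{d_{\rm co}}f_i(x_i)+g(\boldsymbol z),\qquad \boldsymbol x\in\mathbb R^{d_{\rm co}},\quad \boldsymbol z\in\prod_i\mathcal Z_i,$$
under two assumptions.

- **(F1)** Each $f_i$ is twice continuously differentiable, with $0<h_i\le f_i''\le\kappa_0h_i$.
- **(F2)** There are a point $\boldsymbol z^*$ and $\delta\ge0$ such that moving any one coordinate of any $\boldsymbol z$ one unit away from $\boldsymbol z^*$ increases $g$ by at least $\delta$.

By shifting and scaling, we assume that each $f_i$ is minimal at $0$, that $\boldsymbol z^*=\boldsymbol0$, and that $\max_ih_i=1$. We put $\kappa=1/\min_ih_i$. For a separable quadratic, $\kappa_0=1$ and $\kappa$ is the condition number.

We call $g$ *balanced* if each integer coordinate $i$ satisfies one of the following:

- $0$ is an end point of $\mathcal Z_i$;
- $\mathcal Z_i$ is symmetric about $0$ and $g$ is invariant under $z_i\mapsto-z_i$.

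The benchmarks SphereInt and EllipsoidInt on $\{-10,\dots,10\}$, SphereOneMax, and EllipsoidOneMax [8] are balanced with $\delta>0$. So is every strictly monotone pseudo-Boolean function $g$. LeadingOnes is balanced with $\delta=0$.

## 3 Analysis

Fix a constant $M\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $\lambda$, the weights, $\kappa_0$, and $M$. They may change from line to line. Appendix B proves the propositions and Appendix C proves the theorems.

### 3.1 Useful Properties of the Rank-Based Update

Consider one sample, with normal vector $\boldsymbol\xi$, coordinates $y_i=m_i+\sigma_i\xi_i$, and integer part $\boldsymbol Z$. Put
$$X=\sum_if_i(y_i),\qquad G=g(\boldsymbol Z),\qquad Y=X+G.$$
The variables $X$ and $G$ are independent. Since $X$ has a density, so does $Y$, and ties have probability zero. Let $F$ be the distribution function of $Y$, and define
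$$u(q)=\lambda\sum_{k=1}^\lambda w_k\binom{\lambda-1}{k-1}q^{k-1}(1-q)^{\lambda-k}\in[0,\lambda],\qquad U=u(F(Y)).$$
The first proposition records the standard representation of the expected update by this utility (see [3, 14]).

**Proposition 1.** *We have $\mathbb E[A_i]=\mathbb E[U\xi_i]$ and $\mathbb E[H_i]=\mathbb E[U(\xi_i^2-1)]$. Moreover, $u''>0$ on $(0,1)$, and there is an integer $0\le n\le\lambda-2$ with*
$$c(1-q)^n\le-u'(q)\le C(1-q)^n\qquad(0\le q\le1).$$

The next proposition turns a separation of objective values into a difference of utilities.

**Proposition 2.** *Let $\zeta\in(0,1]$. Suppose that $\Pr(Y_1\in\cdot)\le\zeta^{-1}\Pr(Y\in\cdot)$, and that a fixed real number lies between $Y_1$ and $Y_2$ with probability at least $\zeta$. Then $\mathbb E|u(F(Y_1))-u(F(Y_2))|$ is at least a positive constant depending only on $\zeta$ and $u$.*

We will also use $\Xi_i=1+\sum_k[\boldsymbol\xi_k]_i^2$. It satisfies
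$$|A_i|,\ A_i^2,\ |H_i|\le\Xi_i,\qquad \mathbb E\,e^{\Xi_i/C}\le2.\tag{1}$$
Finally, $H_i\ge-1$, so a variance is at most halved in one iteration.

### 3.2 Premature Convergence with an Unsuitable Lower Bound

If a coordinate hardly affects the ranking, its standard deviation shrinks geometrically, and its mean travels only a finite distance. This can happen to an integer coordinate without a lower bound. It can also happen to the continuous coordinates when integer mutations are too frequent.

**Theorem 1.** *Consider Algorithm 1 on $f(\boldsymbol x,\boldsymbol z)=\|\boldsymbol x\|^2+\sum_i2^{i-1}z_i$ with $\boldsymbol z\in\{0,1\}^{d_{\rm in}}$.*

*(a) Let $\sigma_{\rm LB}=0$ and $m_i(0)=1$ for an integer coordinate $i$. As $\sigma_i(0)\to0$, the probability that $m_i(t)\ge3/4$ for all $t$ tends to one.*

*(b) Let $d_{\rm in}p\ge C\log(1/\eta_{\rm co})$ for a sufficiently large $C$, and let $\boldsymbol m^{\rm co}(0)\ne\boldsymbol0$. As $\boldsymbol\sigma^{\rm co}(0)\to\boldsymbol0$, the probability that $\|\boldsymbol m^{\rm co}(t)\|\ge\|\boldsymbol m^{\rm co}(0)\|/2$ for all $t$ tends to one.*

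### 3.3 Linear Convergence with a Suitable Lower Bound

In this subsection, we assume (F1), (F2), and one of the following:

- **(A)** $d_{\rm in}p\le c_0$;
- **(B)** $g$ is balanced and $d_{\rm in}p\le M$.

In both cases, we assume
$$0<p\le c_0,\qquad \eta_{\rm co}\le\frac{c_0}{d_{\rm co}},\qquad \eta_{\rm in}\le\frac{c_0\,p}{R^2\ell},\qquad\text{where }\ell=\log^{3/2}(1/p).\tag{2}$$
The small constant $c_0>0$ depends only on $\lambda$, the weights, $\kappa_0$, and $M$. It is chosen last, and the constants in the drift estimates do not depend on it. In particular, we take $\theta\ge4$, that is, $\sigma_{\rm LB}\le1/8$. The two time scales of the analysis are
$$T_{\rm co}=\frac{d_{\rm co}}{\eta_{\rm co}},\qquad T_{\rm in}=\frac{R^2\ell}{p\,\eta_{\rm in}}.$$

We begin with the continuous coordinates. For these, define
$$V_i=\frac{m_i^2}2+\sigma_i^2,\qquad \nu_i=h_i\sigma_i\sqrt{V_i},\qquad \nu^2=\sum_i\nu_i^2,\qquad r=2\kappa_0\nu.$$
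The Gaussian Poincaré inequality gives $\mathrm{Var}f_i(y_i)\le2\kappa_0^2\nu_i^2$. Hence
$$\Pr(|X-\mathbb EX|\le r)\ge1/2.\tag{3}$$

Let $q_0=e^{-6M}$. An iteration is *quiet* if some closed interval of length $r$ contains $G$ with probability at least $q_0/4$. Otherwise it is *noisy*. This is a property of the current state.

Following the idea of [1], we combine a logarithmic distance with a penalty for small step-sizes:
$$W_i=K\log V_i-\log\sigma_i^2.$$

**Proposition 3.** *There is a constant $K\ge2$ such that, for every state and every continuous coordinate,*
$$\mathbb E[\Delta\log V_i]\le C\eta_{\rm co}^2,\qquad \mathbb E[\Delta W_i]\le-c\,\eta_{\rm co}\frac{\nu_i^2}{\nu^2}\mathbf 1_{\{\rm quiet\}}+C\eta_{\rm co}^2.$$
*Both increments are at most $C\eta_{\rm co}\Xi_i$ in absolute value.*

Thus noisy iterations cause no first-order harm, whatever the distribution of $G$ is. Convex weights are known to increase the step-size on linear functions [2]. The proof shows that this persists under arbitrary additive noise, and that any loss of variance caused by curvature is paid for by a decrease of $\log V_i$.

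Next, we turn to the integer coordinates. Define
$$\beta(v)=\min\{1,\max\{0,v/\sigma_{\rm LB}^2-1\}\},\qquad \chi(v)=\int_0^v\beta(v')\,dv',\qquad V_i=\frac{m_i^2}2+\chi(\sigma_i^2).$$
Since $\chi$ vanishes on $[0,\sigma_{\rm LB}^2]$, step 4 never increases $V_i$. The first-order drift of $V_i$ is $\eta_{\rm in}D_i$, where
$$D_i=m_i\sigma_i\,\mathbb E[U\xi_i]+\beta(\sigma_i^2)\,\sigma_i^2\,\mathbb E[U(\xi_i^2-1)].$$

The *influence* of coordinate $i$ is $I_i=\mathbb E|U-U^{(i)}|$, where $U^{(i)}$ is the utility after resampling $\xi_i$ alone. In case (B), we call the coordinate *settled* if $|m_i|\le\sigma_{\rm LB}^2$ and $\beta(\sigma_i^2)\le\sigma_{\rm LB}^2$. In case (A), all integer coordinates count as unsettled.

**Proposition 4.** *The following hold for every integer coordinate.*

*(a) $D_i\le-\sigma_{\rm LB}^2(I_i/2-2\lambda p)$.*

*(b) In case (B), $D_i\le0$. If, in addition, $i$ is unsettled, then $D_i\le-c\sigma_{\rm LB}^3I_i$.*

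*(c) If the iteration is quiet, $\delta\ge3r$, and $V_i\ge1/16$, then $D_i\le-cp+2\lambda\sigma_{\rm LB}^2p$.*

Parts (a) and (b) convert influence into progress. This resembles the distinction between biased and random-walk steps for the compact genetic algorithm [16]. The next proposition shows that influence is available whenever the integer variables obscure the continuous ones.

**Proposition 5.** *In a noisy iteration, $\sum_{i\ \rm unsettled}I_i\ge c$.*

Call an iteration *delayed* if it is quiet, $\delta\ge3r$, and $\mathrm{Int}[\boldsymbol m^{\rm in}]\ne\boldsymbol0$. Since the integer potentials are bounded, noisy and delayed iterations must both be rare.

**Proposition 6.** *Let $t\ge CT_{\rm in}$. With probability at least $1-4e^{-ct/T_{\rm in}}$, at most $t/20$ of the first $2t$ iterations are noisy and at most $t/20$ are delayed.*

We now state the main result. The initial state and the scaling of the problem enter through
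$$L=\log(2\kappa d_{\rm co})+\log(1+\|\boldsymbol m^{\rm co}(0)\|)+\max_{i\ \rm continuous}|\log\sigma_i(0)|,\qquad L_\delta=L+\log^+(1/\delta).$$

**Theorem 2.** *Consider Algorithm 1 with convex non-affine weights and any admissible initial state. Suppose (F1), (F2), (2), and either (A) or (B).*

*(a) For every integer $t\ge C(T_{\rm in}+LT_{\rm co})$, with probability at least $1-\exp(-ct/(T_{\rm co}+T_{\rm in}))$,*
$$\|\boldsymbol m^{\rm co}(k)\|^2+\|\boldsymbol\sigma^{\rm co}(k)\|^2\le e^{-2ct/T_{\rm co}}\qquad\text{for all }t\le k\le2t.$$
*In particular, almost surely,*
$$\limsup_{t\to\infty}\frac1t\log\|\boldsymbol m^{\rm co}(t)\|\le-c\,\frac{\eta_{\rm co}}{d_{\rm co}}.$$

*(b) Suppose also that $\delta>0$ and $t\ge C(T_{\rm in}+L_\delta T_{\rm co})$. With the same probability bound, the estimate in (a) holds and $\mathrm{Int}[\boldsymbol m^{\rm in}(k)]=\boldsymbol0$ for at least $9t/10$ of the iterations $t\le k<2t$.*

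*(c) Let $\delta>0$ and $\epsilon\in(0,1)$. The first time $T_\epsilon$ with $\mathrm{Int}[\boldsymbol m^{\rm in}]=\boldsymbol0$ and $\|\boldsymbol m^{\rm co}\|\le\epsilon$ satisfies*
$$\mathbb E[T_\epsilon]\le C\big(T_{\rm in}+T_{\rm co}(L_\delta+\log(1/\epsilon))\big).$$

With $p=\Theta(1/d_{\rm in})$ and the largest learning rates in (2), we have $T_{\rm co}=O(d_{\rm co}^2)$ and $T_{\rm in}=O(R^4d_{\rm in}^2\log^3(2d_{\rm in}))$. Each iteration uses $\lambda$ evaluations, which gives the bound in the abstract.

Case (B) includes the setting $p=1/(d_{\rm co}+d_{\rm in})$ of [9] once the total dimension exceeds a constant. The function in Theorem 1 is balanced. For $\eta_{\rm co}=\Theta(1/d_{\rm co})$, the two theorems therefore locate the largest admissible value of $d_{\rm in}p$ between a constant and $O(\log(2d_{\rm co}))$.

## 4 Conclusion

We have proved linear convergence for a non-elitist, variance-adapting evolution strategy with rounding and a lower bound, on separable-plus-monotone problems. For strictly monotone integer parts, we have also bounded the expected runtime of the whole optimization. The results indicate that the failure found in [9] stems from the combination of the lower bound with a shared step-size, and is not inherent in the lower bound.

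The analyzed algorithm is simpler than practical implementations. It has no evolution paths, negative weights, or off-diagonal covariances, and its mean uses the same small learning rate as its variances. The population size is fixed, the constants are not explicit, and we do not claim that the polynomial exponents are tight. Removing these restrictions, and treating interactions between $\boldsymbol x$ and $\boldsymbol z$, are left for future work.

## Appendix A. Existing Theorems and Propositions

We use the standard Gaussian tail estimates
$$x\le\frac{\phi(x)}{\Phi(-x)}\le x+\frac1x\quad(x>0),\qquad \Phi(-x)\le\min\{2\phi(x),\tfrac12e^{-x^2/2}\}\quad(x\ge0).\tag{4}$$
The last one gives $\sigma_{\rm LB}^2\ge1/(8\log(1/p))$, and hence $\sigma_{\rm LB}^3\ge c/\ell$.

We also use a martingale form of Bernstein's inequality.

**Theorem 3.** *Let $(S_k)$ be adapted to $(\mathcal F_k)$, with $\mathbb E[\exp(|S_{k+1}-S_k|/b)\mid\mathcal F_k]\le2$. Define its martingale part by*
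$$\widehat S_k=S_k-S_0-\sum_{l<k}\mathbb E[S_{l+1}-S_l\mid\mathcal F_l].$$
*Then, for $0\le x\le bt$ and an absolute constant $c>0$,*
$$\Pr\Big(\max_{k\le t}|\widehat S_k|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{b^2t}\Big).$$

Indeed, the centered increments have conditional moment generating function at most $e^{Cb^2s^2}$ for $|s|\le c/b$ [18, Section 2.7]. The claim follows from the maximal inequality for the resulting exponential supermartingales.

## Appendix B. Proofs of Propositions

### B.1 Proofs about the Rank-Based Update

**Proof of Proposition 1.** Given a sample of value $Y$, the number of better samples is binomial with parameters $\lambda-1$ and $F(Y)$. This proves the two identities.

With $b_{j,N}(q)=\binom Njq^j(1-q)^{N-j}$, differentiation gives
$$-u'=\lambda(\lambda-1)\sum_{k=1}^{\lambda-1}(w_k-w_{k+1})\,b_{k-1,\lambda-2},$$
$$u''=\lambda(\lambda-1)(\lambda-2)\sum_{k=1}^{\lambda-2}(w_k-2w_{k+1}+w_{k+2})\,b_{k-1,\lambda-3}.$$
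Thus $u''>0$ on $(0,1)$.

Let $\mu$ be the last index with $w_\mu>w_{\mu+1}$, and put $n=\lambda-1-\mu$. By convexity, $w_k>w_{k+1}$ for all $k\le\mu$. So $-u'(q)/(1-q)^n$ is a combination of $q^{k-1}(1-q)^{\mu-k}$, $1\le k\le\mu$, with positive coefficients. It is therefore positive on $[0,1]$. ∎

**Proof of Proposition 2.** Let $y$ be the given number. Since $F(Y)$ is uniform,
$$\Pr(|F(Y_1)-F(y)|\le\zeta^2/4)\le\zeta/2.$$
Hence $|F(Y_1)-F(Y_2)|\ge\zeta^2/4$ with probability at least $\zeta/2$. The claim follows because $u$ is continuous and strictly decreasing on $[0,1]$. ∎

### B.2 Proof for the Continuous Variables

**Proof of Proposition 3.** We drop the index $i$ from $m,\sigma,\xi,y,h,V,A,H,\Xi$ and write $\eta=\eta_{\rm co}$. Rescaling $f$ changes neither $U$, nor $\nu_i/\nu$, nor quietness. So we may assume $\nu_i=1$ in this proof. Put $a=\sigma/\sqrt V\in(0,1]$. Then
$$h\sigma^2=a,\qquad h\sigma|m|=\sqrt{2(1-a^2)}.$$

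Write $Y=S+\Gamma$, where $S=f_i(y)-f_i(m)$. The remainder $\Gamma$ is independent of $\xi$. By (F1),
$$\frac{a\xi^2}2\le S-\sigma f_i'(m)\xi\le\frac{\kappa_0a\xi^2}2,\qquad h\sigma|m|\le|\sigma f_i'(m)|\le\sqrt2\kappa_0.\tag{5}$$

We measure the concentration of $\Gamma$ by
$$\rho=\sum_{j\in\mathbb Z}\pi_j^2\,\Pi_j^n,\qquad \pi_j=\Pr(j\le\Gamma<j+1),\qquad \Pi_j=\Pr(\Gamma\ge j).$$

*Step 1: a doubling inequality.* This is a weighted, crude form of the comparison inequalities in [4]. Let $\Gamma_1,\dots,\Gamma_{n+2}$ be independent copies of $\Gamma$. For an integer $k\ge1$, let $E_k$ be the event that $|\Gamma_2-\Gamma_1|\le k$ and $\Gamma_l\ge\Gamma_1-k$ for all $l\ge3$. We claim that
$$\Pr(E_k)\le(2k+1)^{n+2}\rho.\tag{6}$$

For each $j$, choose $j^*\in[j-k,j+k]$ maximizing $\pi_{j^*}$. Then $\Pi_{j-k}\le2k\pi_{j^*}+\Pi_{j^*}\le(2k+1)\Pi_{j^*}$. Therefore
$$\Pr(E_k,\ j\le\Gamma_1<j+1)\le(2k+1)^{n+1}\pi_{j^*}^2\Pi_{j^*}^n.$$
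Each $j^*$ is chosen at most $2k+1$ times, which proves (6).

*Step 2: the drift of $V$.* Let $\psi=F'$ and $D=m\sigma\mathbb E[U\xi]+\sigma^2\mathbb E[U(\xi^2-1)]$. For fixed $\Gamma$, the utility is a bounded, piecewise monotone, absolutely continuous function of $y$. Gaussian integration by parts gives
$$D=\sigma^2\,\mathbb E[y\,\partial_yU]=-\sigma^2\,\mathbb E\big[|u'(F(Y))|\,\psi(Y)\,yf_i'(y)\big].$$
Here $yf_i'(y)\ge hy^2\ge0$.

Let $s$ be the sign of $m$, with $s=1$ if $m=0$, and let $\mathcal A=\{1\le s\xi\le2\}$. On $\mathcal A$, we have $y^2\ge V$ and, by (5), $0\le S\le5\kappa_0$. For $s\xi\ge2$, (5) gives $S\ge s\xi\cdot h\sigma(|m|+\sigma)\ge s\xi$. Hence $\Pr(S>1+5\kappa_0)\ge c$.

Let $\psi_j$ be the subprobability density of $Y$ on the event $\mathcal A\cap\{j\le\Gamma<j+1\}$. It satisfies $\psi_j\le\psi$, has mass $\Pr(\mathcal A)\pi_j$, and is supported in $[j,j+1+5\kappa_0]$. On this interval, $1-F\ge c\Pi_j$. Proposition 1 and the Cauchy–Schwarz inequality yield
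$$D\le-c\,\sigma^2hV\sum_j\Pi_j^n\int\psi_j^2\le-c\,a\rho V.\tag{7}$$

*Step 3: linearization.* Set $b=\sigma f_i'(m)$ if $a\le1/2$, and $b=1$ otherwise. In both cases, (5) gives
$$1\le|b|\le C,\qquad |S-b\xi|\le Ca(1+\xi^2).$$
Let $Y^\circ=b\xi+\Gamma$, with distribution function $F^\circ$, density $\psi^\circ$, and utility $U^\circ=u(F^\circ(Y^\circ))$. We claim that
$$\mathbb E\big[(1+\xi^2)\,|U-U^\circ|\big]\le Ca\rho.\tag{8}$$

Take independent copies $(\xi_l,\Gamma_l)$, $1\le l\le n+2$, with corresponding values $Y_l$ and $Y_l^\circ$. Let $\mathcal B$ be the event that both of the following hold:

- samples 1 and 2 are ordered differently by $Y$ and by $Y^\circ$;
- for every $l\ge3$, either $Y_l>Y_1$ or $Y_l^\circ>Y_1^\circ$.

Proposition 1 gives $|u(q)-u(q')|\le C|q-q'|\max\{1-q,1-q'\}^n$. Apply this with $q=F(Y_1)$ and $q'=F^\circ(Y_1^\circ)$, conditionally on the first sample. It follows that the left side of (8) is at most $C\,\mathbb E[(1+\xi_1^2)\mathbf 1_{\mathcal B}]$.

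Consider the shell $k-1\le\|(\xi_1,\dots,\xi_{n+2})\|<k$. There, $\mathcal B$ implies
$$E_{\lceil Ck^2\rceil}\qquad\text{and}\qquad|b(\xi_1-\xi_2)+\Gamma_1-\Gamma_2|\le Cak^2.$$
Given all other variables, the second condition confines $\xi_1$ to an interval of length $Cak^2$. The Gaussian density on the shell is at most $e^{-(k-1)^2/2}$. By (6),
$$\mathbb E[(1+\xi_1^2)\mathbf 1_{\mathcal B}]\le C\sum_{k\ge1}(1+k^2)\,e^{-(k-1)^2/2}\,ak^2(2k)^{n+1}(Ck^2)^{n+2}\rho\le Ca\rho.$$
This proves (8).

*Step 4: the linearized problem.* The density $\psi^\circ$ is a Gaussian convolution. It is smooth, has bounded derivatives, and vanishes at infinity. Integration by parts gives
$$\begin{aligned}\mathbb E[U^\circ(\xi^2-1)]&=b^2\,\mathbb E[(u\circ F^\circ)''(Y^\circ)]\\&=b^2\int\Big(u''(F^\circ)(\psi^\circ)^3+u'(F^\circ)\psi^\circ(\psi^\circ)'\Big)=\frac{b^2}2\int u''(F^\circ)(\psi^\circ)^3\ge0.\end{aligned}$$

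Suppose that the iteration is quiet. The variable $Y^\circ-G$ is independent of $G$ and has variance at most $C\nu^2$. So some interval $\mathcal I$ of length $C\nu$ contains $Y^\circ$ with probability at least $q_0/8$. By Hölder's inequality,
$$|\mathcal I|^2\int u''(F^\circ)(\psi^\circ)^3\ge\Big(\int_{\mathcal I}u''(F^\circ)^{1/3}\psi^\circ\Big)^3=\Big(\int_{F^\circ(\mathcal I)}u''(q)^{1/3}dq\Big)^3\ge c.$$
Combining this with (8) and restoring the scale, we obtain
$$\mathbb E[H]\ge c\,\frac{\nu_i^2}{\nu^2}\mathbf 1_{\{\rm quiet\}}-Ca\rho.\tag{9}$$

*Step 5: the potentials.* We have $\Delta V=\eta(m\sigma A+\sigma^2H)+\eta^2\sigma^2A^2/2$. By concavity of the logarithm and (7),
$$\mathbb E[\Delta\log V]\le-c\eta a\rho+C\eta^2.$$
Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, (9) gives
$$\mathbb E[-\Delta\log\sigma^2]\le-c\eta\frac{\nu_i^2}{\nu^2}\mathbf 1_{\{\rm quiet\}}+C\eta a\rho+C\eta^2.$$
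For a sufficiently large constant $K$, the terms containing $a\rho$ have a nonpositive sum in $\mathbb E[\Delta W_i]$.

Finally, $|\Delta\log\sigma^2|\le2\eta\Xi$. Let primes denote the updated values. Then
$$|\Delta V|\le\eta\sigma|A|\min\{|m|,|m'|\}+\eta^2\sigma^2A^2/2+\eta\sigma^2|H|\le C\eta\Xi\min\{V,V'\},$$
because $\sigma^2\le2\sigma'^2$. Thus $|\Delta\log V|\le C\eta\Xi$. ∎

### B.3 Proofs for the Integer Variables

**Proof of Proposition 4.** We drop the index $i$ from $m$ and $\sigma$, and write $\beta=\beta(\sigma^2)$. A *threshold* is a half-integer $\tau$ in the convex hull of $\mathcal Z_i$. Put $v_\tau=(\tau-m)/\sigma$.

Let $J_\tau$ be the expected loss of utility when $Z_i$ is changed across $\tau$ in the direction away from $0$, the other coordinates being sampled as usual. By (F2), this loss is nonnegative for every value of the other coordinates. Telescoping on each side of $0$ gives $\sum_\tau J_\tau\le2\lambda$.

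The function $y\mapsto\mathbb E[U\mid y_i=y]$ is a step function with jump $-\mathrm{sgn}(\tau)J_\tau$ at $\tau$. For a standard normal $\xi$, we have $\mathbb E[\xi\mathbf 1_{\{\xi>v\}}]=\phi(v)$ and $\mathbb E[(\xi^2-1)\mathbf 1_{\{\xi>v\}}]=v\phi(v)$. Therefore
$$D_i=-\sigma\sum_\tau J_\tau\phi(v_\tau)B_\tau,\qquad B_\tau=\beta|\tau|+(1-\beta)\,\mathrm{sgn}(\tau)\,m.\tag{10}$$
Two independent samples of $y_i$ lie on opposite sides of $\tau$ with probability at most $2\Phi(-|v_\tau|)$. Hence
$$I_i\le2\sum_\tau J_\tau\Phi(-|v_\tau|).\tag{11}$$

*(a)* We have $(1-\beta)\sigma\le\sigma_{\rm LB}$, since $(2-x^2)x\le1$ for $1\le x\le\sqrt2$. Thus
$$B_\tau=|\tau|-(1-\beta)\,\mathrm{sgn}(\tau)\,\sigma v_\tau\ge\sigma_{\rm LB}(\theta-|v_\tau|).\tag{12}$$
Convexity of $x\mapsto\Phi(-x)$ on $[0,\infty)$ gives $\phi(v)(\theta-|v|)\ge\Phi(-|v|)-p/2$. If $\beta<1$, then $\sigma_{\rm LB}\le\sigma\le\sqrt2\sigma_{\rm LB}$, and so
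$$\sigma\phi(v_\tau)B_\tau\ge\sigma_{\rm LB}^2\big(\Phi(-|v_\tau|)-p\big).\tag{13}$$
If $\beta=1$, then $B_\tau\ge1/2$, and (13) follows from (4) and $\sigma_{\rm LB}\le1/8$. Now combine (10), (11), and (13).

*(b)* After a reflection, we may assume that $m\ge0$, and that $\mathcal Z_i\subset[0,\infty)$ in the end-point case. In the symmetric case, $J_{-\tau}=J_\tau$ and
$$\phi(v_{-\tau})=\phi(v_\tau)e^{-2\tau m/\sigma^2}\le\phi(v_\tau)e^{-m/\sigma^2}\qquad(\tau>0).$$
In both cases, (10), (11), and (4) give
$$-D_i\ge\sigma\Big[\frac\beta2+(1-\beta)\,m\big(1-e^{-m/\sigma^2}\big)\Big]\sum_{\tau>0}J_\tau\phi(v_\tau),\qquad I_i\le8\sum_{\tau>0}J_\tau\phi(v_\tau).$$
The bracket is nonnegative. If $i$ is unsettled, then either $\beta>\sigma_{\rm LB}^2$, or else $\beta\le1/2$, $\sigma^2\le2\sigma_{\rm LB}^2$, and $m>\sigma_{\rm LB}^2$. In either event, the bracket is at least $c\sigma_{\rm LB}^2$.

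*(c)* Let $\mathcal I$ be an interval of length $r$ with $\Pr(G\in\mathcal I)\ge q_0/4$. Since $\delta>r$, once the other coordinates are fixed, at most two values of $Z_i$ put $G$ in $\mathcal I$. So the values of probability less than $q_0/16$ contribute at most $q_0/8$ to $\Pr(G\in\mathcal I)$. There are at most $16/q_0$ other values. Hence some value $j$ satisfies
$$\Pr(Z_i=j)\ge q_0/16,\qquad \Pr(G\in\mathcal I\mid Z_i=j)\ge q_0^2/128.$$

Let $\tau$ be a threshold adjacent to $j$ that is nearest to $m$. Let $Y_1$ be the objective value with $Z_i$ set to $j$, and $Y_2$ the value with $Z_i$ set to the neighbor of $j$ across $\tau$. The law of $Y_1$ is at most $16/q_0$ times that of $Y$.

By (3), with probability at least $q_0^2/256$, $Y_1$ lies in the interval $\mathcal I+[\mathbb EX-r,\mathbb EX+r]$, whose length is $3r\le\delta$. The difference $Y_2-Y_1$ has a fixed sign and magnitude at least $\delta$. On this event, a fixed end point of that interval therefore lies between $Y_1$ and $Y_2$. Proposition 2 gives $J_\tau\ge c$.

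We next show that $|v_\tau|\le\theta$ and $B_\tau\ge1/4$.

- Suppose $|m-j|\le1/2$. Then $|\tau-m|\le1/2$, so $|v_\tau|\le\theta$. Since $V_i\ge1/16$, either $|m|\ge1/4$ or $\chi(\sigma^2)\ge1/32$. In the first case, $\tau$ and $m$ have the same sign. In the second, $\beta=1$. Either way, $B_\tau\ge1/4$.
- Suppose $|m-j|>1/2$. Then $\tau$ lies between $m$ and $j$, so $\Phi(-|v_\tau|)\ge q_0/16$. For small $c_0$, this forces $|v_\tau|\le\theta/2$, and (12) gives $B_\tau\ge1/4$.

By (4), $\sigma\phi(v_\tau)\ge\sigma_{\rm LB}\theta\Phi(-\theta)=p/4$. So this threshold contributes at most $-cp$ to (10). By (13), the others contribute at most $2\lambda\sigma_{\rm LB}^2p$. ∎

**Proof of Proposition 5.** For a settled coordinate, $\sigma_i^2\le\sigma_{\rm LB}^2(1+\sigma_{\rm LB}^2)$. Hence
$$\frac{1/2-|m_i|}{\sigma_i}\ge\theta(1-4\sigma_{\rm LB}^2)=\theta-\frac1\theta.$$
Integrating the upper bound on $\phi(x)/\Phi(-x)$ in (4) over $[\theta-1/\theta,\theta]$ gives $\Pr(Z_i\ne0)\le e^{1+1/\theta^2}p\le3p$. So the event $\mathcal O$ that all settled coordinates equal $0$ has probability at least $(1-3p)^{d_{\rm in}}\ge q_0$. In case (A), $\mathcal O$ is the sure event.

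Resample all unsettled coordinates, obtaining $G'$, $Y'=X+G'$, and $U'=u(F(Y'))$. Given $\mathcal O$, the variables $G$ and $G'$ are independent and identically distributed. Let $y_0$ be a median of this conditional law.

Since the iteration is noisy, every closed interval of length $r$ has conditional probability less than $1/4$. Thus each of the events $G<y_0-r$ and $G'>y_0+r$ has conditional probability at least $1/4$. By (3), the number $y_0+\mathbb EX$ lies between $Y$ and $Y'$ with probability at least $q_0/32$. Proposition 2 gives $\mathbb E|U-U'|\ge c$.

Resampling the unsettled coordinates one at a time shows that $\mathbb E|U-U'|\le\sum_{i\ \rm unsettled}I_i$. ∎

**Proof of Proposition 6.** Write $\eta=\eta_{\rm in}$. All sums below run over integer coordinates. Let $\widetilde V_i$ be the value of $V_i$ after step 3 and before step 4.

We first collect one-step estimates. The function $\chi$ is affine on $[2\sigma_{\rm LB}^2,\infty)$, and its derivative has Lipschitz constant $\sigma_{\rm LB}^{-2}$. Since $\eta H_i\ge-1/2$, the first-order Taylor remainder of $\chi$ vanishes when $\sigma_i^2>4\sigma_{\rm LB}^2$. Otherwise it is at most $2\eta^2\sigma_i^2H_i^2$. Using also $|m_i|,\sigma_i\le R$ and $\sigma_i^2\le1+V_i$, we obtain
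$$\mathbb E[\widetilde V_i-V_i]\le\eta D_i+C\eta^2R^2,\qquad|\widetilde V_i-V_i|\le C\eta(1+V_i)\Xi_i,\qquad|\Delta V_i|\le2\eta R^2\Xi_i.\tag{14}$$
Moreover, $\Delta V_i\le\widetilde V_i-V_i$ and $0\le V_i\le2R^2$. By (2), $T_{\rm in}\ge R^4\ell^2/p^2$.

*Noisy iterations.* Put $\Psi=\sum_iV_i$. Let $\omega=\sigma_{\rm LB}^2$ in case (A) and $\omega=\sigma_{\rm LB}^3$ in case (B), so that $\omega\ge c/\ell$. By (2), $\eta^2R^2d_{\rm in}\le Cc_0\eta\omega$. Propositions 4(a), 4(b), and 5, together with (14), give
$$\mathbb E[\Delta\Psi]\le-\eta\omega\big(c\,\mathbf 1_{\{\rm noisy\}}-Cc_0\big).$$

By (1), (14), and Jensen's inequality, Theorem 3 applies with $b=C\eta R^2d_{\rm in}$. For a small constant $c_1$, the martingale part at time $2t$ is thus at most $c_1\eta\omega t$, except with probability
$$2\exp\big(-c\,\omega^2t/(R^4d_{\rm in}^2)\big)\le2e^{-ct/T_{\rm in}}.$$
Also, $\Psi\ge0$ and $\Psi(0)\le2d_{\rm in}R^2\le C\eta\omega T_{\rm in}$. Summing the drift shows that the number of noisy iterations is at most $C(T_{\rm in}+c_0t+c_1t)$. This is at most $t/20$ for small $c_0,c_1$ and $t\ge CT_{\rm in}$.

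*Delayed iterations.* Put $\gamma=1+20\log(2d_{\rm in})\le C\ell$, and define
$$\Psi^*=\Big(\sum_i(1+V_i)^\gamma\Big)^{1/\gamma}\le CR^2,\qquad\alpha_i=\Big(\frac{1+V_i}{\Psi^*}\Big)^{\gamma-1}.$$
We have $1\le\sum_i\alpha_i\le d_{\rm in}^{1/\gamma}\le2$, the upper bound by Hölder's inequality.

In a delayed iteration, some $|m_i|\ge1/2$, so $\Psi^*\ge9/8$. The coordinates with $V_i<1/16$ then have total weight $\sum\alpha_i\le d_{\rm in}(17/18)^{\gamma-1}\le1/2$. Propositions 4(a) and 4(c) imply, in every iteration,
$$\sum_i\alpha_iD_i\le-p\big(c\,\mathbf 1_{\{\rm delayed\}}-C\sigma_{\rm LB}^2\big).$$

Let $x_i=(\widetilde V_i-V_i)/(1+V_i)$. By concavity of the $\gamma$-th root,
$$\Delta\Psi^*\le\frac1\gamma\sum_i\alpha_i(1+V_i)\big((1+x_i)^\gamma-1\big).$$
Here $(1+x_i)^\gamma\le1+\gamma x_i+\gamma^2x_i^2e^{\gamma|x_i|}$. We have $|x_i|\le C\eta\Xi_i$ and $\gamma\eta\le Cc_0$, so (1) gives $\mathbb E[x_i^2e^{\gamma|x_i|}]\le C\eta^2$. Since $\sum_i\alpha_i(1+V_i)=\Psi^*$, it follows from (14) and (2) that
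$$\mathbb E[\Delta\Psi^*]\le\eta\sum_i\alpha_iD_i+C\gamma\eta^2R^2\le-\eta p\big(c\,\mathbf 1_{\{\rm delayed\}}-C\sigma_{\rm LB}^2-Cc_0\big).$$

By the triangle inequality, $|\Delta\Psi^*|\le4\eta R^2\max_i\Xi_i$. Hence Theorem 3 applies with $b=C\eta R^2\ell$. The martingale part at time $2t$ is at most $c_1\eta pt$, except with probability
$$2\exp\big(-cp^2t/(R^4\ell^2)\big)\le2e^{-ct/T_{\rm in}}.$$
Since $\Psi^*(0)\le C\eta pT_{\rm in}$, the number of delayed iterations is at most $C(T_{\rm in}+(\sigma_{\rm LB}^2+c_0+c_1)t)$. As $c_0\to0$, we have $\sigma_{\rm LB}\to0$. So this number is also at most $t/20$ for suitable constants. ∎

## Appendix C. Proof of Main Theorems

**Proof of Theorem 1.** In (a), let $\mathcal S=\{i\}$ and $\varrho=1/4$. In (b), let $\mathcal S$ be the set of continuous coordinates and $\varrho=\|\boldsymbol m^{\rm co}(0)\|/2$. Let $\eta$ be the learning rate on $\mathcal S$. For $\bar\sigma>0$, let $T$ be the first time at which
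$$\|\boldsymbol m^{\mathcal S}-\boldsymbol m^{\mathcal S}(0)\|>\varrho\qquad\text{or}\qquad\max_{j\in\mathcal S}\sigma_j>\bar\sigma.$$

We define a reference ranking that is independent of the normal variables in $\mathcal S$. In (a), rank the samples with $z_i$ replaced by $1$. In (b), rank them by $g$, breaking ties by the sample index. Before time $T$, the probability $\varepsilon$ that it differs from the true ranking is bounded as follows.

- In (a), $\varepsilon\le\lambda\Phi(-1/(4\bar\sigma))$.
- In (b), each bit takes each value with probability at least $p/2$. So two samples have the same integer part with probability at most $e^{-d_{\rm in}p/2}$. Distinct values of $g$ differ by at least $1$. Chebyshev's inequality gives $\varepsilon\le\lambda^2(e^{-d_{\rm in}p/2}+2\,\mathrm{Var}X)$, and $\mathrm{Var}X\to0$ uniformly as $\bar\sigma\to0$.

In both cases, for any prescribed constant $c_1>0$, we can ensure $\varepsilon\le c_1\eta^2$ by taking $\bar\sigma$ small and, in (b), $C$ large.

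For $j\in\mathcal S$, let $H_j^\circ$ be $H_j$ computed from the reference ranking. It has mean zero and a fixed nondegenerate law. Since $\sqrt{1+x}\le1+x/2-c\min\{x^2,1\}$ for $x\ge-1/2$,
$$\mathbb E\sqrt{1+\eta H_j^\circ}\le1-c\eta^2.$$
By (1) and the Cauchy–Schwarz inequality, replacing $H_j^\circ$ by $H_j$ changes this expectation by at most $C\eta\sqrt\varepsilon$. Step 4 does not increase $\sigma_j$ for $j\in\mathcal S$. For small $c_1$, we obtain $\mathbb E[\sigma_j(t+1)\mid\mathcal F_t]\le(1-c\eta^2)\sigma_j(t)$ on $\{t<T\}$. Hence
$$\mathbb E\sum_{t\ge0}\sigma_j(t)\mathbf 1_{\{t\le T\}}\le\frac{\sigma_j(0)}{c\eta^2}.$$

The expected total movement of $m_j$ up to time $T$ is at most $C\eta$ times this bound. By Markov's inequality, $\Pr(T<\infty)\to0$ as $\boldsymbol\sigma^{\mathcal S}(0)\to\boldsymbol0$. ∎

**Proof of Theorem 2.** Write $\eta=\eta_{\rm co}$. The indices $i,j$ run over continuous coordinates. Put
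$$\Lambda=\varepsilon_0\,t/T_{\rm co},$$
where the small constant $\varepsilon_0$ is fixed below. We take $t$ large enough that $\Lambda\ge L$. We take $c_0$ small enough that the terms $C\eta^2$ of Proposition 3 sum to at most $\Lambda$ over $2t$ iterations.

Let $\mathcal E$ be the event that the conclusion of Proposition 6 holds and that the martingale parts of all $\log V_i$ and $W_i$ stay in $[-\Lambda,\Lambda]$ up to time $2t$. Apply Theorem 3 with $b=C\eta$, and use $T_{\rm co}\ge d_{\rm co}^2$. This gives
$$\Pr(\mathcal E^c)\le4e^{-ct/T_{\rm in}}+4d_{\rm co}e^{-c\varepsilon_0^2t/T_{\rm co}}.\tag{15}$$

We have $W_i(0)\le CL\le C\Lambda$. On $\mathcal E$, Proposition 3 therefore yields, for $0\le k\le k'\le2t$,
$$\log V_i(k')\le\log V_i(k)+3\Lambda,\tag{16}$$
$$W_i(k)+c\eta\sum_{l<k,\ l\ \rm quiet}\frac{\nu_i(l)^2}{\nu(l)^2}\le C\Lambda.\tag{17}$$
Until $\varepsilon_0$ is fixed, all constants are independent of it.

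We claim that, on $\mathcal E$,
$$V_i(k')\le e^{-3\Lambda}\qquad\text{for all }i\text{ and all }t\le k'\le2t.\tag{18}$$
Suppose that (18) fails for some $i$ and $k'$. By (16), $\log V_i(k)\ge-6\Lambda$ for all $k\le t$. By (17),
$$\log\sigma_i(k)^2=K\log V_i(k)-W_i(k)\ge-C\Lambda.$$
Since $h_i\ge e^{-\Lambda}$, we obtain $\nu(k)\ge\nu_i(k)\ge e^{-C\Lambda}$ for all $k\le t$.

Call $j$ *dominant* at time $k$ if $\nu_j(k)^2\ge\nu(k)^2/(2d_{\rm co})$. At every time, the dominant coordinates account for at least half of $\nu^2$. We have $h_j\le1$, $\sigma_j^2\le V_j$, and $2d_{\rm co}\le e^\Lambda$. So a coordinate that is dominant at a time $k<t$ satisfies
$$V_j(k)\ge\nu_j(k)\ge e^{-C\Lambda},\qquad W_j(k)\ge(K-1)\log V_j(k)\ge-C\Lambda.$$

Apply (17) to $j$ at the last time $k<t$ at which it is dominant, if there is one. The term of that last iteration is at most $\eta\le\Lambda$. We obtain
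$$\eta\sum_{\substack{l<t,\ l\ \rm quiet\\ j\ \text{dominant at }l}}\frac{\nu_j(l)^2}{\nu(l)^2}\le C\Lambda.$$
At least $19t/20$ of the first $t$ iterations are quiet. Summing over $j$ gives
$$\frac{19}{40}\eta t\le Cd_{\rm co}\Lambda=C\varepsilon_0\eta t.$$
This is a contradiction for a sufficiently small constant $\varepsilon_0$, which we now fix. Thus (18) holds.

*(a)* By (18),
$$\|\boldsymbol m^{\rm co}(k)\|^2+\|\boldsymbol\sigma^{\rm co}(k)\|^2\le2d_{\rm co}e^{-3\Lambda}\le e^{-2\Lambda}\qquad(t\le k\le2t).$$
For $t\ge C(T_{\rm in}+LT_{\rm co})$, the right side of (15) is at most $\exp(-ct/(T_{\rm co}+T_{\rm in}))$. These probabilities are summable in $t$, and the Borel–Cantelli lemma gives the almost sure rate.

*(b)* On $\mathcal E$, we have $\nu(k)\le\sum_iV_i(k)\le e^{-2\Lambda}$ for $t\le k\le2t$. If $t\ge CL_\delta T_{\rm co}$, this implies $3r\le\delta$ throughout that period. Every iteration in $[t,2t)$ with $\mathrm{Int}[\boldsymbol m^{\rm in}]\ne\boldsymbol0$ is then noisy or delayed. There are at most $t/10$ such iterations.

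*(c)* Let $t_1=C(T_{\rm in}+T_{\rm co}(L_\delta+\log(1/\epsilon)))$. By (a) and (b),
$$\Pr(T_\epsilon\ge2t)\le\exp\big(-ct/(T_{\rm co}+T_{\rm in})\big)\qquad\text{for all integers }t\ge t_1.$$
Summing these tail bounds gives $\mathbb E[T_\epsilon]\le Ct_1$. ∎
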